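\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F^2}
\newcommand{\Hk}{\mathcal H_\kappa}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{Sharp constants in $L^2$-stable STFT phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bertolini, de Dios Pont, Pineau, Ramos and Taylor proved that phase retrieval in the Fock space is $L^2$-stable at the constant function. We show that the best constant in their inequality is $(1-\sqrt\pi/2)^{-1/2}=2.9646\ldots$ in every dimension, and that the nontrivial extremizers are exactly the normalized linear functions. At the $n$-th Hermite function, the best constant is asymptotic to $\sqrt{8n}$. For every Hermite window and every basis vector, we also find the best constant for small perturbations.
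\end{abstract}

\maketitle

\section{Introduction}

The short-time Fourier transform (STFT) of $f\in L^2(\R^d)$ with window $g\in L^2(\R^d)$ is
\[
V_gf(x,\omega)=\int_{\R^d}f(t)\overline{g(t-x)}e^{-2\pi it\cdot\omega}\,dt .
\]
In ptychography only the modulus of this function is observed, and one wishes to find $f$ up to a unimodular factor. The effect of measurement errors on this task is described by the smallest $C(f)$ for which
\begin{equation}\label{eq:stft}
\inf_{|\lambda|=1}\|h-\lambda f\|_{L^2}\le C(f)\,\big\||V_gh|-|V_gf|\big\|_{L^2}\qquad\text{for all }h\in L^2(\R^d).
\end{equation}
The first nontrivial examples with $C(f)<\infty$ were found by Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite{BDPRT}. In the basic one, $f$ and $g$ are both the Gaussian. The purpose of this article is to compute $C(f)$ exactly in that example, to identify the signals $h$ that attain it, and to determine how the constant grows along the Hermite basis.

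\subsection{History and preliminaries}
By results of Cahill--Casazza--Daubechies \cite{CCD} and Alaifari--Grohs \cite{AG}, $C(f)$ cannot be bounded uniformly in $f$. It is even infinite on a dense set \cite{AAFG}. Alaifari--Daubechies--Grohs--Yin \cite{ADGY} and Grohs--Rathmair \cite{GR} obtained positive results for the Gaussian window in terms of the connectivity of $|V_gf|$, with a Sobolev norm on the right-hand side of \eqref{eq:stft}. For Cheeger-type bounds in general reproducing kernel spaces, see F\"uhr--Getter \cite{FG}.

The work closest to ours is \cite{BDPRT}. Its Theorem 1.3 gives \eqref{eq:stft} for the Gaussian pair when $d=1$. The constant comes from a compactness argument, applied to an estimate for small perturbations which holds with constant $23003$ \cite[Theorem 1.4]{BDPRT}. Its Theorem 1.5, verified in Lean, covers all Hermite windows and all finite combinations of Hermite functions, with a constant depending on the signal, the window and $d$. The dependence on the signal is posed as a problem in \cite[Section 3.1, Question 4]{BDPRT}. Bortolotto and Ramos \cite{BR} later gave a different proof of the Gaussian case for competitors whose Bargmann transform is a square. As far as we know, the best constant had not been determined in any of these cases.

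\subsubsection{Function spaces}
Let $d\gamma_d=\pi^{-d}e^{-|z|^2}dm(z)$ on $\C^d$, and $\gamma=\gamma_1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\gamma_d)$, and $\|\cdot\|_1$ for the norm of $L^1(\gamma_d)$. The Fock space $\F(\C^d)$ consists of the entire functions in $L^2(\gamma_d)$, and has the orthonormal basis $e_\alpha=z^\alpha/\sqrt{\alpha!}$. More generally, for $\kappa\in\N^d$ the true polyanalytic Fock space $\Hk\subset L^2(\gamma_d)$ has the orthonormal basis $\Phi_{\kappa,\alpha}(z)=\prod_j\Phi_{\kappa_j,\alpha_j}(z_j)$, $\alpha\in\N^d$, where
\[
\Phi_{k,n}(z)=\frac1{\sqrt{k!\,n!}}\sum_{j=0}^{\min(k,n)}(-1)^jj!\binom kj\binom nj z^{n-j}\bar z^{\,k-j}.
\]
Thus $\mathcal H_0=\F(\C^d)$. After a linear change of variables and multiplication by a unimodular function, the functions $Fe^{-|z|^2/2}$ with $F\in\Hk$ are the STFTs with the $\kappa$-th Hermite window, and $\Phi_{\kappa,\alpha}$ comes from the $\alpha$-th Hermite function. In particular,
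\begin{equation}\label{eq:point}
|F(z)|^2\le\|F\|^2e^{|z|^2},\qquad F\in\Hk .
\end{equation}

\subsubsection{Reformulating the problem}
Put $\dist(F,P)=\inf_{|\lambda|=1}\|F-\lambda P\|$.

\begin{definition}
For $P\in\Hk$ and $0<\epsilon\le\infty$, let $M_\epsilon(P)$ be the smallest constant such that
\[
\dist(F,P)\le M_\epsilon(P)\,\big\||F|-|P|\big\|\qquad\text{for all $F\in\Hk$ with }\dist(F,P)\le\epsilon .
\]
We set $M(P)=M_\infty(P)$ and $M_{\rm loc}(P)=\lim_{\epsilon\to0}M_\epsilon(P)$.
\end{definition}

For a normalized Hermite window, $M(P)$ is the constant in \eqref{eq:stft}. The number $M_{\rm loc}(P)$ governs what is called local-local stability in \cite{BDPRT}.

\subsection{Main results}
Our main theorem is the optimal form of \cite[Theorem 1.3]{BDPRT} and of its higher dimensional version.

\begin{theorem}[Sharp stability at $\mathbf 1$]\label{thm:main}
For every $d\ge1$ and every $F\in\F(\C^d)$,
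\begin{equation}\label{eq:main}
\inf_{|\lambda|=1}\|F-\lambda\|\le\Big(1-\frac{\sqrt\pi}2\Big)^{-1/2}\big\||F|-1\big\| .
\end{equation}
Equality holds if and only if $F$ is a unimodular constant or $F(z)=v_1z_1+\dots+v_dz_d$ for a unit vector $v\in\C^d$. In particular, $M(\mathbf 1)=(1-\sqrt\pi/2)^{-1/2}$ in every dimension.
\end{theorem}

So the worst competitors of the Gaussian in \eqref{eq:stft} are the normalized Hermite functions of order one. The next result answers the question from \cite{BDPRT} mentioned above for the basis vectors of the Fock space.

\begin{theorem}[Sharp growth along the Hermite basis]\label{thm:growth}
In dimension one, $M(e_n)\sim\sqrt{8n}$ as $n\to\infty$. More generally, $\max_{|\alpha|=n}M(e_\alpha)\sim\sqrt{8n}$ for each fixed $d$. There is also an absolute constant $C$ such that, for all $d$ and all $\alpha\in\N^d$,
\[
8\big(1+\max_j\alpha_j\big)\le M(e_\alpha)^2\le C(1+|\alpha|).
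\]
\end{theorem}

For small perturbations we can treat every Hermite window. With $z_j=r_je^{i\theta_j}$, write $\Phi_{\kappa,\alpha}=\varphi_{\kappa,\alpha}(r)e^{i(\alpha-\kappa)\cdot\theta}$, where $\varphi_{\kappa,\alpha}$ is a real polynomial. Let $\Theta_{\kappa,0}=0$, and for $\alpha\ne0$ let
\[
\Theta_{\kappa,\alpha}=\max\big\{|\langle\varphi_{\kappa,\alpha+l},\varphi_{\kappa,\alpha-l}\rangle|:\ l\in\mathbb Z^d\setminus\{0\},\ |l_j|\le\alpha_j\text{ for all }j\big\}.
\]

\begin{theorem}[Sharp local-local stability for Hermite windows]\label{thm:loc}
For all $d,\kappa,\alpha$ we have $\Theta_{\kappa,\alpha}<1$ and
\[
M_{\rm loc}(\Phi_{\kappa,\alpha})^2=\frac2{1-\Theta_{\kappa,\alpha}}.
\]
In particular, $M_{\rm loc}(\Phi_{\kappa,0})=\sqrt2$ for every $\kappa$, and $M_{\rm loc}(e_\alpha)^2=2(n+1)+2\sqrt{n(n+1)}$ with $n=\max_j\alpha_j$.
\end{theorem}

Thus the constant $23003$ in \cite[Theorem 1.4]{BDPRT} can be replaced, on a small enough ball, by any number above $\sqrt2$ and by no number below it.

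\subsection{LLM usage and verification}
This article was written by an LLM and has not been formalized. Its only numerical input is the evaluation of the elementary expressions displayed in Sections \ref{sec:weights} and \ref{sec:disc}.

\section{Proof of Theorem \ref{thm:main}}

Throughout this section, $c=\sqrt\pi/2=\int_\C|z|\,d\gamma=0.886226\ldots$.

\subsection{Outline of the proof}\leavevmode

\noindent\textbf{The moment reduction (Section \ref{sec:moment}).}
Expanding the squares turns \eqref{eq:main} into a comparison of $\|F\|_1$, $\|F\|$ and $|F(0)|$. In one variable we prove this comparison with the following remainder terms.

\begin{theorem}[Moment inequality]\label{thm:moment}
There is $\epsilon_0>0$ with the following property. If $F=\sum a_ne_n\in\F(\C)$, $\|F\|=1$ and $a=|a_0|$, then
\begin{equation}\label{eq:moment}
\|F\|_1\le c+(1-c)a-\epsilon_0a(1-a).
\end{equation}
If $a=0$, then moreover $\|F\|_1\le c-\frac c8(1-|a_1|^2)$.
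\end{theorem}

\noindent\textbf{The dimension reduction (Section \ref{sec:dim}).}
Integral inequalities for entire functions with a prescribed value at the origin pass from $\C$ to $\C^d$ without loss.

\smallskip
\noindent\textbf{Weighted estimates (Section \ref{sec:weights}).}
For $a^2\le4/5$ we use the Cauchy--Schwarz inequality with a weight. Radial weights suffice when $a$ is small. For larger $a$ we tilt the weight to exploit the angular oscillation of $|F|$.

\smallskip
\noindent\textbf{The zero-free disc (Section \ref{sec:disc}).}
For $a^2\ge4/5$, the function $\log|F|$ is harmonic on a disc whose complement has measure $O(1-a)$. Its mean value property gives the required gain.

\smallskip
\noindent\textbf{Finishing the proof (Section \ref{sec:finish}).}
The remainder terms also pass to $\C^d$. They force a nonconstant extremizer to have a Gaussian distribution, and hence to be linear.

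\subsection{The moment reduction}\label{sec:moment}
Define the deficit $D(F)=\||F|-1\|^2-(1-c)\dist(F,1)^2$, so that \eqref{eq:main} reads $D(F)\ge0$. Since $\langle F,1\rangle=F(0)$,
\begin{align}
D(F)&=\int\big(c|F|^2-2|F|+c+2(1-c)|F(0)|\big)\,d\gamma_d\label{eq:Dint}\\
&=c(\|F\|-1)^2+2\big(c\|F\|+(1-c)|F(0)|-\|F\|_1\big).\label{eq:Dhom}
\end{align}

\begin{lemma}\label{lem:deficit}
Theorem \ref{thm:moment} implies the following for $G\in\F(\C)$.
\begin{enumerate}
\item[(a)] $D(G)\ge0$.
\item[(b)] For each $0<a<1$, the infimum of $D(G)$ subject to $|G(0)|=a$ is positive.
\item[(c)] If $G(0)=0$, then $D(G)\ge\frac c8\dist(G,z)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $G=0$ is clear. Otherwise put $\rho=\|G\|$ and apply the theorem to $G/\rho=\sum a_ne_n$. By \eqref{eq:Dhom},
\[
D(G)\ge c(\rho-1)^2+2\epsilon_0|G(0)|\big(1-|G(0)|/\rho\big).
\]
Both terms are nonnegative, and they cannot both tend to zero when $|G(0)|\in(0,1)$ is fixed. This gives (a) and (b). If $G(0)=0$, then $D(G)\ge c(\rho-1)^2+\frac c4\rho(1-|a_1|)$, while $\dist(G,z)^2=(\rho-1)^2+2\rho(1-|a_1|)$. This gives (c).
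\end{proof}

\subsection{The dimension reduction}\label{sec:dim}
The idea of the next proposition is due to Klartag. In \cite[Theorem 3.3]{K} he uses stochastic localization to write $\gamma_d$ as a mixture of Gaussians on complex lines, centered on the level set through the origin of a given holomorphic function, provided that level set is regular. We give a direct proof of the consequence we need, by an extremal argument in the spirit of Fradelizi--Gu\'edon \cite{FrG}.

\begin{proposition}[Dimension reduction]\label{prop:dim}
Let $w_0\in\C$, and let $\phi:\C\to\R$ be continuous with $|\phi(w)|\le C(1+|w|^2)$. Suppose that $\int\phi(G)\,d\gamma\le0$ for every $G\in\F(\C)$ with $G(0)=w_0$. Then $\int\phi(F)\,d\gamma_d\le0$ for every $F\in\F(\C^d)$ with $F(0)=w_0$.
\end{proposition}

\begin{proof}
The functional $F\mapsto\int\phi(F)\,d\gamma_d$ is continuous on $L^2$, so we may assume that $F$ is a polynomial. Fix $\epsilon>0$ and a positive integer $N>\deg F$, and put $\psi(z)=\phi(F(z))-\epsilon|z|^{2N}$. For Hermitian matrices $A\ge0$ define
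\[
H(z,A)=\int\psi(z+A^{1/2}\xi)\,d\gamma_d(\xi).
\]
This function is continuous. Since $\psi\le C_\epsilon-\frac\epsilon2|z|^{2N}$, Jensen's inequality gives the same bound for $H$. Hence $H(z,A)-\epsilon\tr A$ attains its maximum over the set $\{F(z)=w_0,\ 0\le A\le I\}$ at some point $(z_0,A_0)$.

Suppose that the range $E$ of $A_0$ has dimension at least two. In a complex two-plane of $z_0+E$ through $z_0$, the set $\{F=w_0\}$ is an algebraic curve or the whole plane. By Puiseux's theorem it contains a holomorphic disc
\[
\zeta(\tau)=z_0+\tau^pv+O(\tau^{p+1}),\qquad p\ge1,\quad v\in E\setminus\{0\}.
\]
For small $r$, the pairs $(\zeta(re^{i\theta}),A_0-r^{2p}vv^*)$ are admissible. The function $H$ is smooth as $z$ ranges over $z_0+E$ and $A$ over the positive definite operators on $E$. There it satisfies the heat equation
\[
\frac d{du}H(z,A+uvv^*)\Big|_{u=0}=\partial_v\bar\partial_vH(z,A).
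\]
Expand $H$ at $(z_0,A_0)$ and average in $\theta$. The nonconstant holomorphic and antiholomorphic terms in $\zeta-z_0$ have mean zero. The mixed quadratic term contributes $r^{2p}\partial_v\bar\partial_vH+O(r^{2p+1})$, and the change in $A$ cancels its main part. Therefore
\[
\frac1{2\pi}\int_0^{2\pi}H\big(\zeta(re^{i\theta}),A_0-r^{2p}vv^*\big)\,d\theta=H(z_0,A_0)+O(r^{2p+1}).
\]
Meanwhile $-\epsilon\tr A$ has increased by $\epsilon|v|^2r^{2p}$. This contradicts maximality.

Thus $A_0=vv^*$ for some $v\in\C^d$. The hypothesis, applied to $G(\xi)=F(z_0+\xi v)$, gives $H(z_0,A_0)\le0$. Hence $H(0,I)-\epsilon d\le0$, and we let $\epsilon\to0$.
\end{proof}

\subsection{Weighted estimates}\label{sec:weights}
Let $F$ be as in Theorem \ref{thm:moment}, and write
\[
t=a^2,\qquad b=\sum_{n\ge2}|a_n|^2=1-t-|a_1|^2,\qquad T(t)=\big(c+(1-c)\sqrt t\big)^2 .
\]
The function $T$ is concave. So a convex function that is smaller than $T$ at the endpoints of an interval is smaller by a uniform margin on the whole interval. We will use the following values, rounded down:
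\begin{equation}\label{eq:T}
\begin{array}{c|ccccc}
t&1/16&1/8&1/4&1/2&4/5\\\hline
T(t)&0.8366&0.8583&0.8894&0.9344&0.9761
\end{array}
\end{equation}
All estimates in this subsection come from
\begin{equation}\label{eq:CS}
\|F\|_1^2\le\int w\,d\gamma\int\frac{|F|^2}w\,d\gamma,\qquad w>0\text{ a.e.}
\end{equation}

\subsubsection{Radial weights}
For $w=|z|^{2\nu}$ with $0<\nu<1$, inequality \eqref{eq:CS} becomes
\[
\|F\|_1^2\le\Gamma(1+\nu)\sum_n|a_n|^2\frac{\Gamma(n+1-\nu)}{n!}=\frac{\pi\nu}{\sin\pi\nu}\sum_n|a_n|^2\prod_{j=1}^n\Big(1-\frac\nu j\Big).
\]
Taking $\nu=1/2$ gives
\begin{equation}\label{eq:half}
\|F\|_1^2\le c^2(1+t-b/4).
\end{equation}
For $a=0$, this proves the last assertion of Theorem \ref{thm:moment}. It also shows that
\begin{equation}\label{eq:small}
T(t)-\|F\|_1^2\ge a\big(2c(1-c)-(2c-1)a\big)\ge0.008\,a\qquad(0\le t\le1/16).
\end{equation}
Taking $\nu=1/3$ gives $\|F\|_1^2\le\frac{2\pi}{9\sqrt3}(2+t)$. The right-hand side is below $0.8314$ at $t=1/16$ and below $0.8566$ at $t=1/8$. By \eqref{eq:T}, $T(t)-\|F\|_1^2$ is bounded below by a positive constant for $1/16\le t\le1/8$.

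\subsubsection{Tilted weights}
If $b$ is large, a radial weight already gains enough. If $b$ is small, then $|F|^2$ has a sizable first Fourier coefficient on circles. The next lemma combines these two effects.

\begin{lemma}\label{lem:tilt}
Let $0<\nu<1$, $q=1/(1+\nu)$ and $N=5-\nu$. Let $k>0$ satisfy $kt<q-q^2$ and $kS(t)\le1$, where
\[
S(t)=S_1(t)+\frac{2(1-t)}{9(q-q^2-kt)},\qquad S_1(t)=\frac{162\,q}{N^2}\Big(t+\frac2N(1-t)\Big).
\]
Then
\[
\|F\|_1^2\le B(t):=\frac{q+(1-q)t-kt(1-t)}{1-\nu^2}.
\]
\end{lemma}

\begin{proof}
For $\eta\in\C$, put $\tau(z)=\bar\eta ze^{-(2-\nu)|z|^2}$ and
\[
\frac1w=e^{-\nu|z|^2}\Big(\sqrt{1+|\tau|^2}-\re\tau\Big).
\]
The mean of $(x-y\cos\theta)^{-1}$ over $\theta$ is $(x^2-y^2)^{-1/2}$ for $x>|y|$. So $w$ has mean $e^{\nu r^2}$ on the circle $|z|=r$, and $\int w\,d\gamma=1/(1-\nu)$. Using $\sqrt{1+|\tau|^2}\le1+|\tau|^2/2$ and polar coordinates, we find
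\[
\int\frac{|F|^2}w\,d\gamma\le qX+\frac{|\eta|^2}{2N^2}Z-\frac19\re(\bar\eta Y),
\]
where
\[
X=\sum_nq^n|a_n|^2,\qquad Y=\sum_n\frac{\sqrt{n+1}}{3^n}a_n\overline{a_{n+1}},\qquad Z=\sum_n\frac{n+1}{N^n}|a_n|^2 .
\]
Choose $\eta=N^2Y/(9Z)$. Since $X\le q+(1-q)t-(q-q^2)b$ and $Z\le t+\frac2N(1-t)$, inequality \eqref{eq:CS} gives
\begin{equation}\label{eq:tilt}
(1-\nu^2)\|F\|_1^2\le q+(1-q)t-(q-q^2)b-\frac{|Y|^2}{S_1(t)}.
\end{equation}
Isolating the term $n=0$ of $Y$, we have $\sqrt t\,|a_1|\le|Y|+\frac{\sqrt2}3\sqrt{(1-t)b}$. By Cauchy--Schwarz,
\[
t|a_1|^2\le S(t)\Big(\frac{|Y|^2}{S_1(t)}+(q-q^2-kt)b\Big).
\]
As $kS(t)\le1$, it follows that $|Y|^2/S_1(t)+(q-q^2)b\ge kt(|a_1|^2+b)=kt(1-t)$. Insert this into \eqref{eq:tilt}.
\end{proof}

We apply the lemma on three intervals $[t_0,t_1]$. The last three columns below are rounded up.
\[
\begin{array}{c|cc|ccc}
[t_0,t_1]&\nu&k&S(t_1)&B(t_0)&B(t_1)\\\hline
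{}[1/8,1/4]&1/4&1/5&4.77&0.8567&0.8667\\
{}[1/4,1/2]&1/4&1/6&5.54&0.8734&0.9156\\
{}[1/2,4/5]&1/8&0.108&8.94&0.9321&0.9758
\end{array}
\]
In each row $kt_1<q-q^2\le k$, so $S$ is increasing on $[t_0,t_1]$. Also $kS(t_1)<1$. Hence the lemma applies on the whole interval. Since $B$ is convex, comparison with \eqref{eq:T} shows that $T(t)-\|F\|_1^2$ is bounded below by a positive constant for $1/8\le t\le4/5$.

Together with the radial estimates, this gives $T(t)-\|F\|_1^2\ge\epsilon_1a$ for $t\le4/5$, with an absolute $\epsilon_1>0$. As $\sqrt{T(t)}+\|F\|_1\le2$, inequality \eqref{eq:moment} follows in this range.

\subsection{The zero-free disc}\label{sec:disc}

\begin{proposition}\label{prop:disc}
Let $h\in\F(\C)$ with $h(0)=0$, and put $x=\|h\|^2>0$. Then
\[
\|1+h\|_1\le1+\frac38x+\frac x{24(x+36/49)}.
\]
\end{proposition}

\begin{proof}
We use two elementary inequalities:
\begin{align}
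y&\le1+\tfrac38(y^2-1)+\tfrac14\log y&&(y\ge1/7),\label{eq:in}\\
y&\le1+\tfrac38(y^2-1)+\tfrac1{24}&&(y\ge0).\label{eq:out}
\end{align}
The second is $\frac38(y-\frac43)^2\ge0$. In the first, the right side minus the left side has derivative $(3y-1)(y-1)/(4y)$. It vanishes at $y=1$ and equals $\frac{24}{49}-\frac14\log7>0$ at $y=1/7$, so it is nonnegative on $[1/7,\infty)$.

Since $h(0)=0$, Cauchy--Schwarz applied to the Taylor series gives $|h(z)|^2\le x(e^{|z|^2}-1)$. Let $\Omega$ be the centered disc on which this bound is at most $36/49$. Then $\gamma(\C\setminus\Omega)=x/(x+36/49)$. On $\Omega$ we have $|1+h|\ge1/7$, so $\log|1+h|$ is harmonic and $\int_\Omega\log|1+h|\,d\gamma=0$. Apply \eqref{eq:in} on $\Omega$ and \eqref{eq:out} on its complement, with $y=|1+h|$. Integrating and using $\|1+h\|^2=1+x$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
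Only the range $4/5\le a^2<1$ remains, since $a=1$ is trivial. Write $F=a_0(1+h)$, so that $x=a^{-2}-1\in(0,1/4]$. Set
\[
\chi(x)=\frac c{1+\sqrt{1+x}}-\frac38-\frac1{24(x+36/49)}.
\]
On $[0,1/4]$ we have
\[
\chi'(x)=-\frac c{2\sqrt{1+x}\,(1+\sqrt{1+x})^2}+\frac1{24(x+36/49)^2}\le-0.088+0.078<0.
\]
Hence $\chi(x)\ge\chi(1/4)>0.4184-0.375-0.0424=0.001$. By Proposition \ref{prop:disc},
\[
\|F\|_1\le a\big(1+c(\sqrt{1+x}-1)-x\chi(x)\big)\le c+(1-c)a-0.001\,ax .
\]
Since $ax\ge1-a$, this proves \eqref{eq:moment}.
\end{proof}

\subsection{Finishing the proof}\label{sec:finish}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Once $F(0)$ is fixed, \eqref{eq:Dint} shows that $-D$ is a functional of the kind allowed in Proposition \ref{prop:dim}. So Lemma \ref{lem:deficit}(a) gives $D\ge0$ on $\F(\C^d)$, which is \eqref{eq:main}. Unimodular constants have $D=0$. So do normalized linear functions, for which $\|F\|=1$, $F(0)=0$ and $\|F\|_1=c$.

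Conversely, suppose that $D(F)=0$. The last bracket in \eqref{eq:Dhom} is homogeneous and nonnegative on the unit sphere, so it is always nonnegative. Hence $\|F\|=1$. Lemma \ref{lem:deficit}(b) passes to $\C^d$ by Proposition \ref{prop:dim}, so $|F(0)|\in\{0,1\}$. If $|F(0)|=1$, then $F$ is constant.

Assume that $F(0)=0$. Let $u:\C\to\R$ be $1$-Lipschitz and let $\epsilon>0$. For $G\in\F(\C)$ with $G(0)=0$, the rotation invariance of $\gamma$ and Lemma \ref{lem:deficit}(c) give
\[
\int u(G)\,d\gamma-\int u\,d\gamma\le\dist(G,z)\le\epsilon+\frac2{c\epsilon}D(G).
\]
By Proposition \ref{prop:dim}, the inequality between the outer terms holds for $F$ as well. Letting $\epsilon\to0$ and using both $u$ and $-u$, we see that the distribution of $F$ under $\gamma_d$ is $\gamma$. In particular $\int e^{|F|^2/2}d\gamma_d=2$, so $\|e^{\lambda F^2/4}\|^2\le2$ whenever $|\lambda|=1$. Applying \eqref{eq:point} to these functions and optimizing in $\lambda$ gives $|F(z)|^2\le2|z|^2+2\log2$. By Liouville's theorem, $F$ is linear.
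\end{proof}

\section{Comments, generalizations and extensions}

\subsection{Proof of Theorem \ref{thm:growth}}
Let $P\in\F(\C^d)$ be a unit vector and put $d\mu=|P|^2d\gamma_d$. Let $V(P)$ be the smallest constant such that
\[
\Var_\mu Q\le V(P)\Var_\mu|Q|\qquad\text{for all }Q=F/P,\ F\in\F(\C^d).
\]
For $\|F\|=1$, put $a=|\langle F,P\rangle|$ and $a'=\langle|F|,|P|\rangle$, so that $0\le a\le a'\le1$. The two variances are $1-a^2$ and $1-a'^2$. For $\rho\ge0$,
\[
\dist(\rho F,P)^2=(\rho-1)^2+2\rho(1-a),\qquad\big\||\rho F|-|P|\big\|^2=(\rho-1)^2+2\rho(1-a').
\]
Hence $M(P)^2$ is the best constant in $1-a\le M(P)^2(1-a')$, and
\begin{equation}\label{eq:MV}
V(P)\le M(P)^2\le2V(P).
\end{equation}
The main step is the following one-dimensional estimate. As in \cite{BDPRT}, we work in polar coordinates. The gain here comes from comparing different circles.

\begin{proposition}\label{prop:V}
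We have $\limsup_{n\to\infty}V(e_n)/n\le4$.
\end{proposition}

\begin{proof}
Suppose not. Then there are $\eta>0$ and, along a sequence $n\to\infty$, nonconstant functions $Q=F_n/e_n$ such that $\sigma^2=\Var_\mu Q$ and $\delta^2=\Var_\mu|Q|$ satisfy
\begin{equation}\label{eq:contra}
\delta^2\le\frac{1-\eta}{4n}\sigma^2 .
\end{equation}
Normalize so that $\int|Q|\,d\mu=1$ and $a=\int Q\,d\mu\ge0$. Then $a^2+\sigma^2=1+\delta^2$, and so $\delta^2\le1/n$ and $1-\sigma^2\le a^2\le1$.

Under $\mu$, the variable $s=|z|^2$ has density $p(s)=s^ne^{-s}/n!$. Write $Q=a+\sum_{k\ne0}u_kz^k$. On the circle $|z|^2=s$, let $A(s)$ be the mean of $(|Q|-1)^2$ and let $v(s)=\sum_{k\ne0}|u_k|^2s^k$ be the mean of $|Q-a|^2$. Thus $\int Ap\,ds=\delta^2$ and $\int vp\,ds=\sigma^2$.

\smallskip
\noindent\emph{Step 1: Choice of an annulus.}
We claim that, along a subsequence, there are compact intervals $I=I_n\subset(0,\infty)$ such that
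\begin{equation}\label{eq:annulus}
\sup_{|z|^2\in I}\big||Q(z)|-1\big|\to0,\qquad m_n:=\int_{I^c}p\,ds=o\big(\min(1,n\sigma^2)\big).
\end{equation}

Suppose first that $\sigma^2\le n^{-3/4}$ along a subsequence. Put $\tau=n^{1/8}\sigma^2$. The density $p$ is log-concave with maximum $p(n)\sim(2\pi n)^{-1/2}$, so for large $n$ the set $I=\{p\ge\tau\}$ is an interval $[s_-,s_+]$ containing $n$. Applying \eqref{eq:point} to $F_n-ae_n$ gives $|Q-a|^2p(|z|^2)\le\sigma^2$. Hence $|Q-a|\le n^{-1/16}$ when $|z|^2\in I$, and $a\to1$. Log-concavity gives $p(s_\pm\pm y)/\tau\le p(n\pm y)/p(n)$ for $y\ge0$. Therefore $m_n\le\tau/p(n)=O(n^{5/8}\sigma^2)$, and \eqref{eq:annulus} holds.

Otherwise $\sigma^2>n^{-3/4}$ for large $n$, and the second condition only asks that $m_n\to0$. Fix $K$. By Stirling's formula, $p(|z|^2)\ge c_Kn^{-1/2}$ on the annulus $||z|-\sqrt n|\le K+1$. So the Lebesgue integral of $(|Q|-1)^2$ over this annulus is $O_K(\sqrt n\,\delta^2)=o(1)$. If $||z_n|-\sqrt n|\le K$, the functions $Q(z_n+\cdot)$ therefore form a normal family on the unit disc, and all their limits have modulus one. Thus $|Q|\to1$ uniformly on $||z|-\sqrt n|\le K$. This remains true if $K=K_n\to\infty$ slowly enough, and then $m_n\to0$ by Chebyshev's inequality.

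\smallskip
\noindent\emph{Step 2: Convexity on the annulus.}
Let $\beta$ be the minimum of $|Q|$ on the annulus $|z|^2\in I$, and put $\vartheta=1-1/(2\beta)\to1/2$. On this annulus,
\[
\Delta\big((|Q|-1)^2-\vartheta|Q|^2\big)=\Big(4-\frac2{|Q|}-4\vartheta\Big)|Q'|^2\ge0.
\]
Circle means of subharmonic functions are convex in $\log s$, so $A-\vartheta v$ is convex in $\log s$ on $I$. Let $\E_I$ denote expectation for the density $p$ conditioned on $I$, and define $\bar s\in I$ by $\log\bar s=\E_I\log s$. Jensen's inequality and $A(\bar s)\ge0$ give
\begin{equation}\label{eq:jensen}
\E_IA\ge\vartheta\big(\E_Iv-v(\bar s)\big).
\end{equation}

Under $p$, the variable $\log s$ has mean $\log n+O(1/n)$ and variance $\sum_{j>n}j^{-2}\le1/n$. By the central limit theorem, $\sqrt n\log(s/n)$ converges in law to a standard normal variable. Since $m_n\to0$, this convergence and the boundedness of second moments persist under $\E_I$. Hence $W=\sqrt n\log(s/\bar s)$ is also asymptotically standard normal. Since $\E_IW=0$, Fatou's lemma gives
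\[
\E_I(s/\bar s)^{\pm1}=1+\E_I\big(e^{\pm W/\sqrt n}-1\mp W/\sqrt n\big)\ge1+\frac{1-o(1)}{2n}.
\]
By Jensen's inequality, the same lower bound holds for $\E_I(s/\bar s)^k$ for every integer $k\ne0$. Summing over $k$, we get $\E_Iv\ge(1+\frac{1-o(1)}{2n})v(\bar s)$. Now \eqref{eq:jensen} yields
\begin{equation}\label{eq:inner}
\int_IAp\,ds\ge\frac{1-o(1)}{4n}\int_Ivp\,ds.
\end{equation}

\smallskip
\noindent\emph{Step 3: The remaining circles.}
For $0<\lambda<1$ and $y\in\R$ we have $(y-1)^2\ge\lambda(y^2-1)-\lambda^2/(1-\lambda)$. Take $y=|Q|$ and $\lambda=1/(4n)$, and average over a circle. The mean of $|Q|^2-1$ is $a^2+v-1\ge v-\sigma^2$, so
\[
\int_{I^c}Ap\,ds\ge\frac1{4n}\int_{I^c}vp\,ds-m_n\Big(\frac{\sigma^2}{4n}+\frac1{8n^2}\Big).
\]
By \eqref{eq:annulus}, the last term is $o(\sigma^2/n)$. Adding \eqref{eq:inner} gives $\delta^2\ge(1-o(1))\sigma^2/(4n)$, which contradicts \eqref{eq:contra}.
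\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
We begin with the lower bound. The numbers
\[
\omega_n=\langle|e_{n+1}|,|e_n|\rangle=\frac{\Gamma(n+3/2)}{\sqrt{n!\,(n+1)!}}
\]
tend to $1$ and satisfy $(\omega_{n+1}/\omega_n)^2=1+\frac1{4(n+1)(n+2)}$. Hence
\[
1-\omega_n\le-\log\omega_n\le\sum_{j\ge n}\frac1{8(j+1)(j+2)}=\frac1{8(n+1)}.
\]
Testing $e_\alpha$ against the basis vector obtained by raising $\alpha_j$ by one gives $M(e_\alpha)^2\ge(1-\omega_{\alpha_j})^{-1}\ge8(\alpha_j+1)$.

For the upper bounds, we note that $V(P_1\otimes P_2)\le V(P_1)+V(P_2)$. Indeed, let $\Var_i$ be the variance in the $i$-th group of variables. The Efron--Stein inequality \cite{ES} for the product measure $\mu$, followed by the definition of $V(P_i)$ on each slice, gives
\[
\Var Q\le\sum_{i=1}^2\E\Var_iQ\le\sum_{i=1}^2V(P_i)\,\E\Var_i|Q|\le\big(V(P_1)+V(P_2)\big)\Var|Q|.
\]
Put all variables with $\alpha_j=0$ into one group. By Theorem \ref{thm:main} and \eqref{eq:MV}, this group contributes less than $9$, whatever its size. Thus
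\[
M(e_\alpha)^2\le18+2\sum_{j:\,\alpha_j\ge1}V(e_{\alpha_j}).
\]
Each $M(e_n)$, and hence each $V(e_n)$, is finite by \cite[Theorem 1.5]{BDPRT}. So Proposition \ref{prop:V} gives $V(e_n)\le(4+\epsilon)n+C_\epsilon$ for every $\epsilon>0$. Consequently
\[
M(e_\alpha)^2\le18+(8+2\epsilon)|\alpha|+2C_\epsilon\min(d,|\alpha|),
\]
which implies all the remaining assertions.
\end{proof}

\subsection{Proof of Theorem \ref{thm:loc}}
For finite frames, infinitesimal stability constants are found by linearization; see Balan--Zou \cite{BZ}. In infinite dimensions the difficulty is that the linearization must be controlled uniformly over all directions. The following one-sided bound is enough.

\begin{lemma}\label{lem:lin}
Let $P\ne0$ be a finite linear combination of the $\Phi_{\kappa,\alpha}$, and put $U=P/|P|$. Then, uniformly for $h\in\Hk$ as $\|h\|\to0$,
\[
\big\||P+h|-|P|\big\|\ge\|\re(\bar Uh)\|-o(\|h\|).
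\]
\end{lemma}

\begin{proof}
Write $\|h\|=e^{-R^2/2}$, so that $R\to\infty$. Split $\C^d$ into
\[
E_1=\{|z|^2\le R^2-\sqrt R,\ |P|\ge1/R\},\qquad E_2=\{|z|^2\ge R^2+\sqrt R\},
\]
and the remaining set $E_3$.

On $E_1$, the bound \eqref{eq:point} gives $|h|\le Re^{-\sqrt R/2}|P|$. Hence
\begin{equation}\label{eq:taylor}
0\le|P+h|-|P|-\re(\bar Uh)\le\frac{|h|^2}{2|P|}=o(1)|h|.
\end{equation}
On $E_2$ we use $|P+h|-|P|\ge|\re(\bar Uh)|-2|P|$. Since $P$ is a polynomial on $\R^{2d}$, we have $\|P1_{E_2}\|^2\le CR^Ce^{-R^2-\sqrt R}=o(\|h\|^2)$.

It remains to show that $\|h1_{E_3}\|=o(\|h\|)$. The set $E_3$ lies in the union of a spherical shell of width $O(R^{-1/2})$ and the set $\{|P|<1/R\}$. If $P$ is constant, the latter is empty for large $R$. If $P$ has degree $m\ge1$, choose a real direction in which its top-degree part does not vanish. On all lines in that direction, $P$ is a polynomial of degree $m$ with the same leading coefficient, so $\{|P|<1/R\}$ meets each such line in length $O(R^{-1/m})$. Consequently, the Lebesgue measure of $E_3\cap K$ tends to zero uniformly over the unit lattice cubes $K$. For a Schwartz window, the STFT maps $L^2$ boundedly into the Wiener amalgam space $W(L^\infty,\ell^2)$ \cite[Theorem 12.2.1]{G}. In our notation,
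\[
\sum_K\sup_{z\in K}|h(z)|^2e^{-|z|^2}\le C_{d,\kappa}\|h\|^2 .
\]
This gives $\|h1_{E_3}\|=o(\|h\|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
Let $P$ and $U$ be as in the lemma. After multiplying $F$ by a unimodular constant, we can write $F=P+h$ with $\|h\|=\dist(F,P)$ and $\langle h,P\rangle\in\R$. Conversely, if $\langle h,P\rangle\in\R$, then $\dist(P+\tau h,P)=\tau\|h\|$ for small $\tau>0$. Moreover, $(|P+\tau h|-|P|)/\tau\to\re(\bar Uh)$ in $L^2$ by dominated convergence. Together with Lemma \ref{lem:lin}, this shows that
\begin{equation}\label{eq:lin}
M_{\rm loc}(P)^{-1}=\inf\big\{\|\re(\bar Uh)\|:\ h\in\Hk,\ \|h\|=1,\ \langle h,P\rangle\in\R\big\}.
\end{equation}

Now take $P=\Phi_{\kappa,\alpha}$, so that $U^2=e^{2i(\alpha-\kappa)\cdot\theta}$. For a unit vector $h=\sum h_\beta\Phi_{\kappa,\beta}$ with $h_\alpha\in\R$, integration in $\theta$ gives
\[
2\|\re(\bar Uh)\|^2=1+\re\int\bar U^2h^2\,d\gamma_d=1+\re\sum_{l:\,|l_j|\le\alpha_j}h_{\alpha+l}h_{\alpha-l}\langle\varphi_{\kappa,\alpha+l},\varphi_{\kappa,\alpha-l}\rangle .
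\]
The term $l=0$ is $h_\alpha^2\ge0$, so the right-hand side is at least $1-\Theta_{\kappa,\alpha}$. If $\alpha\ne0$, this value is attained by $h=(\Phi_{\kappa,\alpha+l}\pm\Phi_{\kappa,\alpha-l})/\sqrt2$ for a maximizing $l$ and a suitable sign. If $\alpha=0$, it is attained by any other basis vector. This proves the formula.

The unit vector $\varphi_{\kappa,\beta}$ has degree $\beta_j+\kappa_j$ in $r_j$. So no two of these vectors are proportional, and $\Theta_{\kappa,\alpha}<1$. Finally,
\[
\langle\varphi_{0,\alpha+l},\varphi_{0,\alpha-l}\rangle=\prod_j\frac{\alpha_j!}{\sqrt{(\alpha_j+l_j)!\,(\alpha_j-l_j)!}}
\]
decreases in each $|l_j|$. Thus $\Theta_{0,\alpha}=\sqrt{n/(n+1)}$ with $n=\max_j\alpha_j$, which gives the stated value of $M_{\rm loc}(e_\alpha)$.
\end{proof}

\subsection{Further questions}
Theorems \ref{thm:growth} and \ref{thm:loc} show that $M(e_n)/M_{\rm loc}(e_n)\to\sqrt2$. So for large $n$, as for $n=0$, the best constant is not determined by small perturbations. The following problems are not settled here.
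\begin{enumerate}
\item What is the exact value of $M(e_n)$ for $n\ge1$, and of $M(\Phi_{\kappa,0})$ for $\kappa\ne0$?
\item Does $M(e_\alpha)^2\le C(1+\max_j\alpha_j)$ hold with $C$ independent of $d$?
\item Is $V(\mathbf 1)=(1-\pi/4)^{-1}$, the value given by linear functions? This would strengthen \eqref{eq:main}.
\end{enumerate}

\end{document}
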